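# Optimal Small-Loss Bounds for the Dark Pool Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many shares a trader must leave unfilled in $K$ dark pools when some fixed but unknown routing of the shares leaves at most $L$ unfilled. With fractional allocations and volumes that vary up to $V$, the minimax regret is $\Theta(\Gamma+\sqrt{\Gamma L})$, where $\Gamma=V\sqrt{\ln K\,\ln(KV)}$. We also determine how this improves when the horizon is bounded. With integral allocations, the best deterministic algorithm leaves $\Theta(\Gamma+KV+KL)$ shares unfilled, and a randomized algorithm leaves $O(\Gamma+KV\ln K+L)$. The algorithms use only censored feedback and run in polynomial time.

## 1 Introduction

We revisit the dark pool problem of Ganchev et al. (2009). In each round a trader splits a volume of at most $V$ shares among $K$ venues. Each venue fills as much of its order as its hidden liquidity allows, and reports only the amount filled. Agarwal, Bartlett and Dama (2010) let an adversary choose the volumes and liquidities. They compare the trader with the best *routing*, a fixed list that sends the $v$th share to the same venue in every round. With fractional allocations the minimax regret over $T$ rounds is $\Theta(V\sqrt{T\ln K})$, whether or not the volume varies.

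That rate is attained on sequences where even the best routing fails to trade a constant fraction of the volume. Suppose instead that the market has room for the trader's orders, so that some routing fills all but $L$ shares. How many shares must be lost in finding it? This question does not seem to have been studied, and the exponentiated gradient algorithm of Agarwal et al. does not answer it. If the volume is always $V$ and two venues have liquidities $V$ and $0$, then $L=0$, yet that algorithm, with its prescribed learning rate, leaves $\Omega(V\sqrt T)$ shares unfilled.

We show that for all $0\le L\le VT$ and $T\ge\log_2K$, the minimax regret with fractional allocations is

$$
\Theta\Big(\Gamma(W)+\sqrt{\Gamma(W)\,L}\Big),\qquad
\Gamma(W)=V\sqrt{\ln K\,\ln(KW)},\qquad
W=\min\Big\{V,\frac{2VT}{L+V}\Big\}. \tag{1}
$$

At $L=VT$ this is the rate above. At $L=0$, with no limit on $T$, it is $\Gamma:=\Gamma(V)$, whereas a constant volume costs only $\Theta(V\ln K)$. Varying the volume therefore has a price, and the loss is superlinear in $V$ even for two venues.

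We then turn to integral allocations. When $L=0$, indivisibility costs an additive $\Theta(KV)$, and randomization does not help. For general $L$, the optimal deterministic loss is $\Theta(\Gamma+KV+KL)$. Randomization removes the factor $K$ in front of $L$.

Section 2 gives the setup and earlier work. Section 3 proves (1). Section 4 treats integral allocations and running time.

## 2 Setup and Related Work

Fix integers $K\ge2$ and $V\ge1$. In round $t$ the learner sees a volume $V^t\in\{1,\dots,V\}$ and chooses $v^t\in\mathbb R_+^K$ with $\sum_iv_i^t\le V^t$. Venue $i$ has liquidity $s_i^t\ge0$, and the learner observes $\min(v_i^t,s_i^t)$. The loss is the number of unfilled shares,

$$
\ell_t(v)=V^t-\sum_i\min(v_i,s_i^t).
$$

It equals $\sum_i(v_i-s_i^t)_+$ when the whole volume is allocated.

A routing is a list $\mathrm{opt}\in\{1,\dots,K\}^V$. At volume $n$ it allocates $u_i(n)=|\{v\le n:\mathrm{opt}_v=i\}|$ shares to venue $i$. Put

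$$
M=\sum_t\ell_t(v^t),\qquad L^*=\min_{\mathrm{opt}}\sum_t\ell_t(u(V^t)).
$$

Then $M-L^*$ is the regret of Agarwal et al. We study its minimax expected value over sequences of at most $T$ rounds with $L^*\le L$. Bounds for deterministic algorithms hold on every sequence, and so also against adaptive adversaries. All implied constants are absolute.

Bounds in terms of $L^*$ go back to Littlestone and Warmuth (1994). Treating routings as experts gives $V^2\ln K$ in place of $\Gamma$. Treating them as matchings of shares to queue positions, and using Component Hedge (Koolen et al., 2010), gives $V\ln(KV)$. This is the best we can extract from earlier work, and (1) shows that it is not optimal.

The closest tight result concerns one-dimensional regression. If $K=2$, $L=0$ and $s_1^t+s_2^t=V^t$, the learner predicts a Lipschitz function and is then told its exact value. Building on Kimber and Long (1995), Long (2000) showed that on the unit interval the optimal total error for this task is $\Theta(\sqrt{\log T})$. His upper bound interpolates the observed values, which is not possible when liquidities only bound the function. With one-bit feedback, Mao et al. (2018) obtain $O(\log T)$. Doron-Arad et al. (2026) bound realizable regression by an entropy integral, which has order $V\ln V$ for two venues. They also ask for extensions to $L>0$.

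Our proofs borrow several ideas. Improving on an entropy integral by a resolution adapted to each function is the principle of generic chaining (Talagrand, 2005). For chaining in online learning, see Gaillard and Gerchinovitz (2015) and Block et al. (2021). Our regularizer is a weighted conditional entropy, as in Hoda et al. (2010) and Coester and Lee (2019). Lemma 1 is an entropic analogue of the square-function estimates of Dorronsoro (1985) and Jones (1990). The lower bound combines Long's midpoint perturbations, a product martingale in the spirit of Neyman (2013), and the repetition argument of Ben-David et al. (2009). Rates of the form $d+\sqrt{dL}$ appear in online classification (Filmus et al., 2023).

## 3 An optimal algorithm for fractional allocations

First suppose that $L=0$ and that the volume is always $V$. Keep an upper bound $b_i$ on $u_i(V)$, initially $V$, and allocate $v_i=Vb_i/S$, where $S=\sum_ib_i\ge V$. When $s_i<v_i$, replace $b_i$ by $s_i$. If this reduces $S$ to $S'$, the loss in the round is at most $V(S-S')/S\le V\ln(S/S')$. Hence $M\le V\ln K$.

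With varying volumes we must learn the $K$ functions $u_i(\cdot)$. We describe each of them by successively finer piecewise linear approximations. The descriptions are cheap because a routing cannot be far from linear at all scales at once.

### 3.1 The algorithm and its upper bound

Assume that $V$ is a power of two. Rounding $V$ up, and extending routings arbitrarily, changes our bounds only by constant factors. A *dyadic interval* is an interval of length at least 1 obtained from $[0,V]$ by repeated halving.

**Bands.** A *band* is a triple $\sigma=(I,\lambda,h)$. Here $I$ is a dyadic interval, $\lambda$ is an affine function on $I$, and $h=h_\sigma\in\{V,V/2,\dots,1/2,1/4\}$ is the radius. The band stands for the claim that $|u_i-\lambda|\le h$ on $I$. The root is $([0,V],0,V)$, and bands of radius $1/4$ are *final*. Every other band has the following moves.

- If $|I|\ge2$, a *split* produces the two bands on the halves of $I$ with the same $\lambda$ and $h$.
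- A *narrowing* produces $(I,\lambda+\delta,h/2)$, where $\delta$ is affine and takes values in $\{0,\pm h/2,\pm h\}$ at both ends of $I$. There are 25 narrowings.

We consider only bands reachable from the root. A band on $[I^-,I^+]$ *covers* $n$ if $I^-<n\le I^+$, and its *value* there is $\lceil\lambda(n)-2h\rceil$. The root has value $-2V$, and splits preserve values. A narrowing from radius $h$ raises $\lambda(n)-2h$ by $\delta(n)+h\in[0,2h]$. Since $2h$ is an integer, it also raises the value by an amount in $[0,2h]$.

**Flows.** A *flow* assigns a number $x(\sigma,a)\ge0$ to each move $a$ of each nonfinal band $\sigma$, subject to $\sum_ax(\sigma,a)=x(\sigma)$. Here $x(\sigma)$ is 1 at the root, and otherwise is the total flow on the moves that produce $\sigma$. Write $x(a|\sigma)=x(\sigma,a)/x(\sigma)$.

A flow and a volume $n$ define a random walk. It starts at the root, draws a move from $x(\cdot|\sigma)$, and passes to the resulting band that covers $n$, until it reaches a final band. Let $Y(n)$ be the value of that final band. By induction, the walk visits each band $\sigma$ covering $n$ with probability $x(\sigma)$. So $\mathbb E_x\,\varphi(Y(n))$ is linear in $x$ for every function $\varphi$.

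We keep one flow for each venue. For $\mathbf x=(x_1,\dots,x_K)$, put $v_i(\mathbf x,n)=\mathbb E_{x_i}Y(n)$. Let $\mathcal P$ be the polytope of all $\mathbf x$ such that

$$
v_i(\mathbf x,n)\ge0\quad\text{and}\quad\sum_iv_i(\mathbf x,n)=n\qquad\text{for all }i\le K,\ 1\le n\le V.
$$

**Regularizer.** On bands with $I=[0,V]$, give the narrowing $\delta=0$ the weight $\pi(a|\sigma)=1-1/K$, and every other move the weight $1/(25K)$. On all other bands, give each move the weight $1/26$. For a parameter $\theta\ge0$, let $\omega(h)=h\min\{1,\sqrt{h/\theta}\}$, with $\omega(h)=h$ if $\theta=0$. Note that $2\omega(h)\le\omega(2h)$ and $\omega(4h)\le8\omega(h)$. Define

$$
R(x)=\sum_{\sigma,a}4\omega(h_\sigma)\,x(\sigma,a)\ln\frac{x(a|\sigma)}{\pi(a|\sigma)},\qquad
D(x\|z)=\sum_{\sigma,a}4\omega(h_\sigma)\,x(\sigma,a)\ln\frac{x(a|\sigma)}{z(a|\sigma)}.
$$

For tuples of flows, sum over the venues. Both quantities are nonnegative, since the weights at each band sum to at most 1. For $z=(1-\epsilon)x+\epsilon x'$, expanding the definitions gives

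$$
(1-\epsilon)R(x)+\epsilon R(x')-R(z)=(1-\epsilon)D(x\|z)+\epsilon D(x'\|z). \tag{2}
$$

In particular, $R$ is convex.

A *hinge* is a function $\varphi(y)=\alpha(y-s)_+$ with $\alpha\in[0,1]$ and $s\ge-1$. We state the algorithm for arbitrary hinges so that it can be reused in Section 4.

> **Algorithm 1.** Input: $\eta\in(0,1]$ and $\theta\ge0$. For $j=1,2,\dots$:
>
> 1. Find $\mathbf x^j\in\mathcal P$ that minimizes $G_j=R/\eta+\sum_{k<j}c_k$ to within $\epsilon_j^2$, where $\epsilon_j=1/(8KVj^2)$.
> 2. Given a volume $n_j$, propose $v^j=v(\mathbf x^j,n_j)$.
> 3. Receive hinges $\varphi_{j,1},\dots,\varphi_{j,K}$, and set $c_j(\mathbf x)=\sum_i\mathbb E_{x_i}\varphi_{j,i}(Y(n_j))$.

In the fractional problem we take one step per round and play the proposal. If venue $i$ does not fill its whole order, then $s_i^t$ is observed and we supply the hinge $(y-s_i^t)_+$. Otherwise we supply the zero hinge.

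**Theorem 1.** *Let $0\le L\le VT$, $\theta=(L+V)/(KT)$ and $\eta=\min\{1,\sqrt{\Gamma(W)/(L+V)}\}$. On every sequence of at most $T$ rounds with $L^*\le L$, Algorithm 1 has regret $O(\Gamma(W)+\sqrt{\Gamma(W)L})$. With $\theta=0$ and $W=V$, the same bound holds for sequences of any length.*

The proof uses four lemmas. The first measures how far a routing is from linear. Extend $u_i$ linearly between integers, with $u_i(0)=0$. For a dyadic interval $I$, let $m_i(I)$ be the increase of $u_i$ over $I$. Let $w_i(I)$ be the largest vertical distance on $I$ between $u_i$ and its chord over $I$. Then $w_i(I)\le m_i(I)$ and $\sum_im_i(I)=|I|$. We read $0/0$ as $0$.

**Lemma 1.** *Every routing satisfies $\sum_i\sum_I w_i(I)^2/m_i(I)\le108\,V\ln K$.*

*Proof.* Fix $i$, drop it from $m$ and $w$, and put $Q(I)=w(I)^2/m(I)$. This vanishes on unit intervals. If $I$ has halves $I_0,I_1$, let $c(I)=|m(I_0)-m(I_1)|/2$. This is the distance from the chord at the midpoint, so

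$$
w(I)\le c(I)+\max_kw(I_k).
$$

If $c(I)\ge m(I)/6$, then $Q(I)\le m(I)\le36\,c(I)^2/m(I)$. Otherwise $m(I_k)\le\frac23m(I)$ for both halves, and we use $w(I)^2\le5c(I)^2+\frac54\max_kw(I_k)^2$. In either case,

$$
Q(I)\le36\,\frac{c(I)^2}{m(I)}+\frac56\big(Q(I_0)+Q(I_1)\big).
$$

Summing over $I$ gives $\sum_IQ(I)\le216\sum_{|I|\ge2}c(I)^2/m(I)$.

Now let $e(I)=m(I)\ln(m(I)/|I|)$. By Pinsker's inequality,

$$
e(I_0)+e(I_1)-e(I)=m(I)\,\mathrm{KL}\Big(\frac{m(I_0)}{m(I)}\,\Big\|\,\frac12\Big)\ge\frac{2c(I)^2}{m(I)}.
$$

On unit intervals $m\in\{0,1\}$, so $e=0$. The sum of the left side over $I$ therefore telescopes to $u_i(V)\ln(V/u_i(V))$. These quantities sum over $i$ to at most $V\ln K$. ∎

Next we bound the cost of describing a routing. Let

$$
\Lambda=\sum_{k=1}^{\log_2V}\min\{1,2^k/\theta\},
$$

so that $\Lambda=\log_2V$ when $\theta=0$.

**Lemma 2.** *For every routing $u$ there is a point $\mathbf x^u\in\mathcal P$ whose $i$th flow has $Y(n)=u_i(n)$ with probability one, for all $i$ and $n$. Moreover $R(\mathbf x^u)\le B$, where $B=O(V\ln K+V\sqrt{\Lambda\ln K})$ does not depend on $u$.*

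*Proof.* Fix $i$. Starting from the root, put unit flow on the first of the following moves that applies.

1. If $I=[0,V]$, $\lambda=0$ and $u_i(V)\le h/2$, narrow with $\delta=0$.
2. If $w_i(I)\le h/4$, narrow with the $\delta$ whose endpoint values are nearest to those of $u_i-\lambda$.
3. Otherwise split. This is allowed because $w_i(I)>0$ forces $|I|\ge2$.

Each rule preserves the invariant $|u_i-\lambda|\le h$ on $I$. For rule 2, this holds because $\lambda+\delta$ is within $h/4$ of the chord. At a final band the invariant gives $\lceil\lambda(n)-1/2\rceil=u_i(n)$. This proves the first claim, including membership in $\mathcal P$.

To bound $R$, note that the bands used on any one interval have distinct radii. On $[0,V]$, rule 1 costs at most $8V\ln\frac K{K-1}\le16V/K$ in total. The first band at which rule 1 fails has $h<2u_i(V)$. It and the later bands on $[0,V]$ therefore cost at most $16u_i(V)\ln(25K)$. Summed over the venues, these costs are $O(V\ln K)$.

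Every other interval is reached by splitting its parent $I$ at a radius $h<4w_i(I)$. The bands on the two halves of $I$ cost at most $16\,\omega(h)\ln26\le128\,\omega(w_i(I))\ln26$. Since $w_i(I)\le|I|$, the Cauchy–Schwarz inequality and Lemma 1 give

$$
\sum_{i}\sum_{|I|\ge2}\omega(w_i(I))
\le\Big(\sum_{i,I}\frac{w_i(I)^2}{m_i(I)}\Big)^{1/2}\Big(\sum_{|I|\ge2}\sum_im_i(I)\min\Big\{1,\frac{|I|}\theta\Big\}\Big)^{1/2}
\le\sqrt{108\,V\ln K\cdot V\Lambda}.\qquad∎
$$

The third lemma shows that a flow cannot reduce a hinge loss by much without paying in divergence.

**Lemma 3.** *For all flows $x,z$, every hinge $\varphi$ and every volume $n$,*

$$
\mathbb E_x\varphi(Y(n))+\frac{D(x\|z)}\eta\ \ge\ \Big(1-\frac\eta2\Big)\mathbb E_z\varphi(Y(n))-4\eta\theta .
$$

*Proof.* The walk narrows exactly once from each radius $h\in\{V,\dots,1/2\}$. Let $\psi_h\in[0,2h]$ be the increase, at that move, of $\varphi$ applied to the current value. Since $\varphi(-2V)=0$, we have $\varphi(Y(n))=\sum_h\psi_h$.

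Stop the walk just after that move. By the chain rule, the relative entropy between its laws under $x$ and $z$ is

$$
H_h=\sum_{\sigma\text{ covers }n,\ h_\sigma\ge h}x(\sigma)\,\mathrm{KL}\big(x(\cdot|\sigma)\,\|\,z(\cdot|\sigma)\big).
$$

As $\sum_{h\le h_\sigma}2\omega(h)\le4\omega(h_\sigma)$, we have $\sum_h2\omega(h)H_h\le D(x\|z)$.

Let $\beta_h=\eta h/\omega(h)$. The variational formula for relative entropy, together with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives

$$
\frac{\beta_h}{2h}\mathbb E_x\psi_h+H_h\ \ge\ -\ln\mathbb E_ze^{-\beta_h\psi_h/(2h)}\ \ge\ \frac{\beta_h}{2h}\Big(1-\frac{\beta_h}2\Big)\mathbb E_z\psi_h .
$$

Multiply by $2h/\beta_h=2\omega(h)/\eta$ and sum over $h$. For $h\ge\theta$ we have $\beta_h=\eta$. For $h<\theta$ we have $\frac{\beta_h}2\mathbb E_z\psi_h\le\eta\sqrt{\theta h}$, and these terms sum to at most $4\eta\theta$. ∎

**Lemma 4.** *For any volumes and hinges, any routing $u$ and any $J$, Algorithm 1 satisfies*

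$$
\Big(1-\frac\eta2\Big)\sum_{j\le J}\sum_i\varphi_{j,i}(v_i^j)\le\sum_{j\le J}\sum_i\varphi_{j,i}(u_i(n_j))+\frac B\eta+4\eta K\theta J+1 .
$$

*Proof.* Let $\Phi_j=\min_{\mathcal P}G_j$. Fix $j$, and write $\mathbf x=\mathbf x^j$ and $\epsilon=\epsilon_j$. Let $\mathbf x'$ minimize $G_{j+1}$, and put $\mathbf z=(1-\epsilon)\mathbf x+\epsilon\mathbf x'$. By (2),

$$
G_j(\mathbf x)-\epsilon^2\le G_j(\mathbf z)\le(1-\epsilon)G_j(\mathbf x)+\epsilon G_j(\mathbf x')-\frac\epsilon\eta D(\mathbf x'\|\mathbf z).
$$

Hence $G_j(\mathbf x')\ge\Phi_j-\epsilon+D(\mathbf x'\|\mathbf z)/\eta$. Adding $c_j(\mathbf x')$ and applying Lemma 3 to each venue gives

$$
\Phi_{j+1}-\Phi_j\ge\Big(1-\frac\eta2\Big)c_j(\mathbf z)-4\eta K\theta-\epsilon .
$$

Values never exceed $2V$, so $0\le c_j\le3KV$ and $c_j(\mathbf z)\ge c_j(\mathbf x)-3KV\epsilon$. By Jensen's inequality, $c_j(\mathbf x)\ge\sum_i\varphi_{j,i}(v_i^j)$.

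Now sum over $j$. We have $\sum_j4KV\epsilon_j\le1$, $\Phi_1\ge0$ and $\Phi_{J+1}\le G_{J+1}(\mathbf x^u)$. Lemma 2 completes the proof. ∎

*Proof of Theorem 1.* The hinges supplied in round $t$ sum to exactly $\ell_t(v^t)$ at $v^t$, and to at most $\ell_t(u(V^t))$ at $u(V^t)$. Since $(1-\eta/2)^{-1}\le1+\eta\le2$, Lemma 4 gives

$$
M-L^*\le9\eta(L+V)+2B/\eta+2 .
$$

We always have $\Lambda\le\log_2V$. For $\theta>0$ we also have $\Lambda\le3+(\log_2(V/\theta))_+$. Hence $\Lambda\le3+\log_2(KW)$, and $B=O(\Gamma(W))$ because $W\ge1$. Substituting $\eta$ and using $V=O(\Gamma(W))$ proves the theorem. ∎

### 3.2 A matching lower bound

**Theorem 2.** *Let $0\le L\le VT$ and $T\ge\log_2K$. Every algorithm has expected regret $\Omega(\Gamma(W)+\sqrt{\Gamma(W)L})$ on some sequence of at most $T$ rounds with integer liquidities and $L^*\le L$. This holds even if the algorithm is randomized and sees $s^t$ after each round.*

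*Proof.* A *test* consists of a volume $n$ and two liquidity vectors $s^+,s^-$ with *gap* $g=n-\sum_i\min(s_i^+,s_i^-)\ge0$. The losses of any allocation against $s^+$ and $s^-$ sum to at least $g$, because

$$
\min(v_i,s_i^+)+\min(v_i,s_i^-)\le v_i+\min(s_i^+,s_i^-).
$$

A *scheme* of length $J$ and weight $A$ is a sequence of $J$ tests, each determined by signs assigned to the earlier ones, with two properties.

- For every sequence of signs there is a routing that, in each test, loses nothing against the vector with the assigned sign, and at most $g$ against the other vector.
- The total gap is always at most $A$, and its mean under uniform signs is at least $A/2$.

*From schemes to regret.* Let $N=\max\{1,\lfloor L/(8A)\rfloor\}$. Play each test for $N$ rounds, choosing $s^+$ or $s^-$ by independent fair signs. Assign the majority sign to the test, breaking ties by its first round. The assigned signs are then independent and uniform.

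Let $S$ be the sum of the $N$ signs in a test. Given the earlier tests, the learner's expected loss on it is at least $gN/2$. The routing provided by the scheme loses at most $g(N-|S|)/2$. Thus $L^*\le A\lfloor N/2\rfloor\le L$ always. Since $\mathbb E|S|\ge\sqrt{N/3}$, the expected regret is at least

$$
A\sqrt N/7=\Omega(A+\sqrt{AL}).
$$

It remains to find a scheme with $A=\Omega(\Gamma(W))$ and $NJ\le T$. Put $\kappa=\lfloor\log_2K\rfloor$ and $r=\lfloor\log_2W/(3\kappa)\rfloor$. We use $2^\kappa$ of the venues, labelled by $\{0,1\}^\kappa$.

*The case $r=0$.* Here $\Gamma(W)=O(V\kappa)$. Start with all $2^\kappa$ venues as candidates. In each test the volume is $V$. The vectors $s^+$ and $s^-$ give liquidity $V$ to complementary halves of the candidates, and 0 to all other venues. The sign selects the surviving half, and the routing sends everything to the last survivor. This scheme has $J=\kappa$ and $A=V\kappa$, so $NJ\le\max\{\kappa,L/V\}\le T$.

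*The case $r\ge1$.* Let $q=\lceil\sqrt{2r}\rceil$, so that $q\le2\sqrt r$ and $2q\le4^r$. Then

$$
2^{r\kappa}(2q)^\kappa\le2^{3r\kappa}\le W\le V.
$$

Let $V'\in[V/2,V]$ be a multiple of $2^{r\kappa}(2q)^\kappa$. For $p\in[0,1]^\kappa$, let $\mu(p)$ be the distribution on venues whose bits are independent with means $p_1,\dots,p_\kappa$.

We halve $[0,V']$ to depth $r\kappa$, one level at a time, and attach a vector $p_I$ to each interval $I$. The root gets $(\frac12,\dots,\frac12)$. Consider $I$ at depth $k<r\kappa$, and let $b=\lfloor k/r\rfloor+1$. If the $b$th coordinate of $p_I$ lies in $(0,1)$, let $\Delta$ be $1/(2q)$ times the $b$th unit vector. Otherwise let $\Delta=0$. The test for $I$ has the midpoint of $I$ as its volume, and

$$
s^\pm=\sum_{I'}|I'|\,\mu(p_{I'})+\frac{|I|}2\,\mu(p_I\pm\Delta),
$$

where $I'$ ranges over the intervals of depth $k$ to the left of $I$. If the test receives the sign $\xi$, the left half of $I$ gets $p_I+\xi\Delta$ and the right half gets $p_I-\xi\Delta$.

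At depth $r\kappa$, each $|I|\mu(p_I)$ is an integer vector with sum $|I|$. Route the shares in $I$ according to this vector, and the shares beyond $V'$ arbitrarily. Since $\mu$ is affine in each coordinate, the vector $|I|\mu(p_I)$ of a parent is the sum of those of its halves. Hence $u(n)=s^\xi$ in every test. This gives the first property, and shows that all liquidities are integers.

The gap of the test for $I$ is $|I|/(2q)$ if $\Delta\ne0$, and zero otherwise. So the total gap is at most $A=r\kappa V'/(2q)$. Along a fixed branch, each coordinate of $p_I$ performs $r$ steps of a simple random walk, which is absorbed $q$ steps away from its start. By Kolmogorov's inequality, absorption has probability at most $r/q^2\le1/2$. This gives the second property.

Finally, $W\ge2^{3\kappa}\ge K$, so $A\ge\kappa\sqrt r\,V/8=\Omega(\Gamma(W))$. Since $A\ge V/8$, we have $N\le(L+V)/V$. Also $J<2^{r\kappa}\le W/2$. Therefore $NJ\le T$. ∎

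Theorems 1 and 2 prove (1). Taking $T$ large gives $\Theta(\Gamma+\sqrt{\Gamma L})$ for an unbounded horizon. The first scheme uses only the volume $V$, so it also shows that $\Theta(V\ln K)$ is the optimal loss for constant volume and $L=0$.

## 4 Algorithms for integral allocations

Now allocations and liquidities are integers, and the horizon is unbounded. Rounding a proposal up can lose a whole share at a venue where the proposal itself loses almost nothing. The hinge $(y-s)_+$ then makes too little progress. We use the shifted hinge $(y+1-s)_+$ instead. For integers $y$ and $s$,

$$
(y+1-s)_+\le2(y-s)_++\mathbb I(y=s). \tag{3}
$$

So the shift is costly for a routing only when an observed liquidity equals its allocation exactly. We limit the number of such events by replaying old observations to Algorithm 1, rather than losing shares to observe them again.

Throughout this section, Algorithm 1 runs with $\eta=1$ and $\theta=0$. It may take several steps in one round, and unspecified hinges are zero. By Lemma 4, there is a $B_0=O(\Gamma)$ such that every routing satisfies

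$$
\sum_{j,i}\varphi_{j,i}(v_i^j)\le2\sum_{j,i}\varphi_{j,i}(u_i(n_j))+B_0 . \tag{4}
$$

### 4.1 A deterministic algorithm and its upper bound

> **Algorithm 2.** For each volume $n$, keep caps $b_i(n)$, initially $\infty$, and a counter, initially 0. In round $t$, let $n=V^t$, and let $v$ always denote the current proposal of Algorithm 1 at volume $n$.
>
> 1. While $\sum_i(v_i-b_i(n))_+\ge1$, *replay*: supply the hinges $(y-b_i(n))_+$ for the finite caps, and increment the counter of $n$. If it reaches $K$, reset the counter and the caps of $n$.
> 2. Play nonnegative integers $\hat v_i\le\min\{\lceil v_i\rceil,b_i(n)\}$ with sum $n$.
> 3. At each venue with $s_i^t<\hat v_i$, set $b_i(n)=s_i^t$. Supply the hinges $\frac12(y+1-s_i^t)_+$ for these venues in one step.

The loop ends after at most $K$ replays. When it ends, the integer $\sum_i\min\{\lceil v_i\rceil,b_i(n)\}$ is at least $\sum_i\min\{v_i,b_i(n)\}>n-1$. So step 2 is possible.

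**Theorem 3.** *On every sequence, Algorithm 2 satisfies $M\le4(K+1)L^*+2KV+O(\Gamma)$.*

*Proof.* Let $u$ be an optimal routing, and let $P$ be the number of replays. Each replay contributes at least 1 to the left side of (4). Since $\hat v_i\le v_i+1$, step 3 contributes at least half the loss of its round. So the left side is at least $P+M/2$.

For each volume, call a period between resets a *phase*. There are at most $V+P/K$ phases in all. Every finite cap is a liquidity observed at the same volume in the current phase. One replay therefore costs $u$ at most its total loss in the rounds of that phase. A phase has at most $K$ replays, so all replays together cost $u$ at most $KL^*$.

Within a phase, step 3 strictly decreases each cap that it sets. So it meets $s_i^t=u_i(n)$ at most once per venue and phase. By (3), its hinges cost $u$ at most $L^*+(KV+P)/2$. Inequality (4) now reads

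$$
P+M/2\le2(K+1)L^*+KV+P+B_0,
$$

and the terms $P$ cancel. ∎

### 4.2 Randomized rounding

Randomization lets us replay an observation a number of times inversely proportional to the probability of making it.

Given a proposal $v$, let $d_i=v_i-\lfloor v_i\rfloor$ and $m=\sum_id_i$, which is an integer. We need probabilities $p_i$ with

$$
\sum_ip_i=m,\qquad p_i\le\min\{1,2d_i\},\qquad p_i=0\ \text{ if }d_i<\tfrac1{2K}. \tag{5}
$$

They exist because the upper bounds in (5) sum to at least $m$. To see this, suppose that $k$ venues have $d_i\ge1/2$. If $k\ge m$, we are done. Otherwise the venues with $1/(2K)\le d_i<1/2$ carry mass at least $m-k-1/2\ge(m-k)/2$, which suffices.

A set of $m$ venues with marginals $p_i$ can be drawn by systematic sampling (Madow, 1949). Lay intervals of lengths $p_i$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

> **Algorithm 3.** Keep a collection of *tickets* $(n,i,s,d)$, each with some credits. In round $t$, let $n=V^t$, and let $v$ always denote the current proposal at volume $n$.
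>
> 1. While some ticket $(n,i,s,d)$ has a credit left and $v_i-s\ge d/2$, spend one credit and supply the hinge $(y-s)_+$ at venue $i$.
> 2. Draw a set with marginals (5). Round $v$ up on this set and down elsewhere, and play the result $\hat v$.
> 3. In one step, supply the following hinges at the venues with $s_i^t<\hat v_i$. If $s_i^t<\lfloor v_i\rfloor$, supply $(y-s_i^t)_+$. If $s_i^t=\lfloor v_i\rfloor$, supply $\frac14(y+1-s_i^t)_+$, and issue a ticket $(n,i,s_i^t,d_i)$ with $\lceil1/d_i\rceil$ credits.

**Theorem 4.** *Against an oblivious adversary, Algorithm 3 satisfies $\mathbb EM\le32L^*+2KV\log_2(4K)+O(\Gamma)$.*

*Proof.* Let $u$ be an optimal routing. Let $P$ be the total of the hinges in step 1 evaluated at the proposals, and let $C$ be their total evaluated at $u$. Each hinge in step 3 has value at least $(\hat v_i-s_i^t)/4$ at $v_i$. So the left side of (4) is at least $P+M/4$.

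A ticket is issued only at a venue that was rounded up, and $p_i\lceil1/d_i\rceil\le3$. Hence $\mathbb EC\le3L^*$.

Next we count the tickets with $s=u_i(n)$. A ticket whose credits are all spent contributes at least $1/2$ to $P$, so there are at most $2P$ of those. Now fix $n$ and $i$, and consider the tickets with $s=u_i(n)$ that still have credit at the end. By the stopping rule in step 1, each has less than half the $d$ of the previous one. As $1/(2K)\le d<1$, there are at most $\log_2(4K)$ of them.

By (3), step 3 therefore costs $u$ at most $L^*+\frac14(2P+KV\log_2(4K))$. Inequality (4) gives

$$
P+M/4\le2C+2L^*+P+\tfrac12KV\log_2(4K)+B_0 .
$$

Cancel $P$ and take expectations. ∎

**Comparison with Agarwal et al. (2010).** Their integral algorithm is randomized, and its regret bound grows as $T^{2/3}$ whatever the value of $L^*$. They observe that naive rounding can cost order $T$. Theorems 3 and 4 do not depend on $T$, and Theorem 3 shows that the cost of deterministic rounding can be tied to $L^*$ instead. Both theorems multiply $L^*$ by a factor larger than one, so they complement horizon-dependent regret bounds and do not replace them.

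### 4.3 Lower bounds for integral allocations

**Theorem 5.** *On sequences with $L^*\le L$, every integral algorithm has worst-case expected loss $\Omega(\Gamma+KV+L)$. Every deterministic integral algorithm has worst-case loss $\Omega(\Gamma+KV+KL)$.*

*Proof.* It suffices to force each term separately. Theorem 2 with $L=0$ gives $\Omega(\Gamma)$. Rounds of volume 1 with no liquidity give $\lfloor L\rfloor$.

For the term $KV$, draw a routing uniformly at random. For $n=1,\dots,V$ in turn, play $K$ rounds with volume $n$ and liquidities $u(n)$, so that $L^*=0$. Fix $n$, and condition on $\mathrm{opt}_1,\dots,\mathrm{opt}_{n-1}$ and on the learner's coins. Say that venue $i$ is *probed* if it receives more than $u_i(n-1)$ shares.

Until $\mathrm{opt}_n$ is probed, the feedback does not depend on it, so the learner follows a fixed sequence of allocations. List the venues in the order in which this sequence first probes them, with unprobed venues last. Every probe of a venue other than $\mathrm{opt}_n$ loses a share, and so does every round that fails to probe $\mathrm{opt}_n$. If $\mathrm{opt}_n$ is $j$th in the list, these $K$ rounds thus lose at least $j-1$ shares. Averaging over $j$ and summing over $n$ gives $\mathbb EM\ge V(K-1)/2$.

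Against a deterministic learner, play $K\lfloor L\rfloor$ rounds of volume 1. Give liquidity 0 to the venue it will choose and 1 to the others. Then $M=K\lfloor L\rfloor$, while the venue chosen least often loses at most $L$. ∎

Theorems 3 and 5 determine the optimal deterministic loss for every $L$. For randomized algorithms, Theorems 3 to 5 show that the optimal loss is $\Theta(\Gamma+KV+L)$ when $L\le V$ or $L\ge KV\ln K$. Between these ranges our bounds differ by a factor $O(\ln K)$. We have not determined the randomized integral regret, as opposed to loss, for large $L$.

### 4.4 Running time

In any reachable band, the values of $\lambda$ at integers are multiples of $1/(4V)$ in $[-2V,2V]$. A band is determined by its interval, its radius and two such values, so there are $O(V^5\log(2V))$ bands. Each step of Algorithm 1 thus minimizes an explicit convex function over a polytope of size polynomial in $K$ and $V$. For rational inputs, the ellipsoid method reaches the required accuracy in polynomial time (Grötschel et al., 1988).

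Algorithm 2 takes at most $K+1$ such steps per round. Algorithm 3 issues at most $2K^2$ credits per round, so it takes $O(K^2)$ steps per round on average. We have made no attempt to reduce these exponents.
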